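# A REGRESSION TYPE PROBLEM WITHOUT ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given design points $x_1,\dots,x_n$ in $[0,1]^d$, independent responses have densities $f(y|x_i,\theta(x_i))$, where $\theta$ belongs to a known bounded Hölder class of smoothness $q$. Suppose that $f$ is known, that the $L_1$-distance between two conditional densities is comparable to the distance between their parameters, and that the design is sufficiently dense. Yatracos (1989) proved for $d=1,2$ that $\theta$ can then be estimated in $L_1$-distance at the rate $n^{-q/(2q+d)}$. A short proof is given that needs neither an entropy bound for the class nor a comparison of design averages with integrals. It applies in every dimension.

*AMS subject classifications.* Primary 62G05; secondary 62G08.

*Key words and phrases.* Nonparametric regression, rates of convergence, pairwise tests, Taylor polynomials.

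## 1. Introduction

A conditional mean with smoothness $q$ on $[0,1]^d$ can be estimated, under regularity conditions, at the rate $n^{-q/(2q+d)}$; see Stone (1982). Yatracos (1989) obtained this rate, for $d=1,2$, when $\theta(x)$ is any parameter of a conditional density of known form, a *regression type function*. He assumed that the parameter controls the $L_1$-distance between densities from above and below, and that the design is dense (A1–A3 in Section 2).

His estimate is selected by minimum distance from a net of the whole function class. The selection argument is supported by two further results. One is the theorem of Kolmogorov and Tikhomirov (1959) on the size of the net. The other bounds the integral of the error by its average over the design points, and it is responsible for the restriction on $d$. This suggests two questions:

1. Can the rate be obtained without counting smooth functions?
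2. Can the error be bounded without first averaging it over the design?

Both answers are affirmative. The reason is that *on a small cube a smooth function is described, to the accuracy required, by a fixed number of integers*, namely its rescaled and rounded Taylor coefficients. Two such descriptions can be tested against each other with the observations near the point where they differ most. The error probability has Gaussian decay in the distance between the descriptions, so it can be summed over the entire integer lattice. The number of candidates therefore never enters, and the resulting bound holds at every point of the cube.

The statistical devices used are classical. The test is the Scheffé test of Devroye and Lugosi (2001, Chapter 6), built on the sets used by Yatracos (1985, 1989). Estimation by tests on a net of finite metric dimension goes back to Le Cam (1973) and Birgé (1983), and the selection rule below is that of Birgé (2006). Local polynomial fitting is used by Stone (1982), and exponential bounds for such fits in particular nonregular models appear in Chichignoud (2012) and Meister and Reiß (2013). Sets on which the difference of two candidates is nearly maximal are used by Maillard (2025) for density estimation in sup-norm. The contribution here is to combine these devices so that both supporting results become unnecessary.

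The extension of the theorem to all $d$ is not new. It is due to Yatracos (1992), who again used entropy, as did Roussas and Yatracos (1996) for dependent observations and Nicoleris and Yatracos (1997) for projection pursuit models. A general theory of estimation by tests in total variation can be found in Baraud (2021). No result of these papers is needed below. The proof uses only Taylor's formula, the equivalence of norms in finite dimension, and the inequalities of Hoeffding and Markov.

## 2. Notation, assumptions, the tools

Let $\mathcal X=[0,1]^d$, $d\ge1$, with Euclidean distance. Write $\|\cdot\|_\infty$ for the sup-norm on $\mathcal X$. Write $\|\cdot\|$ for the $L_1$-norm, with respect to $dx$ for functions on $\mathcal X$ and with respect to a $\sigma$-finite measure $\mu$ for densities of the responses.

Let $q=p+\alpha$, where $p\ge0$ is an integer and $0<\alpha\le1$. The class $\Theta_{q,d}$ consists of the $p$ times differentiable functions on $\mathcal X$ with $\|\theta\|_\infty\le B$ whose partial derivatives of order $p$ satisfy
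$$|\theta^{(p)}(x)-\theta^{(p)}(x')|\le L|x-x'|^\alpha .$$
The parameter space $\Theta$ is $\Theta_{q,d}$ or any known nonempty subset of it, so restrictions on the range of $\theta$ are allowed.

The design $(X_1,\dots,X_n)$ has law $Q^n$. Given that it equals $\mathbf x=(x_1,\dots,x_n)$, the responses $Y_i$ are independent with $\mu$-densities $f(y|x_i,\theta(x_i))$. As usual, $f(y|x,\theta(x))$ is measurable in $(x,y)$ for each $\theta$. Probability and expectation given $\mathbf x$ are denoted by $P_\theta^n$ and $E_\theta$, and unconditional probability by $\mathrm{Prob}_\theta$. The assumptions are those of Yatracos (1989).

**A1.** There are constants $C_1,C_2>0$ such that, for all $x\in\mathcal X$ and all $s,t\in\{\theta(x):\theta\in\Theta\}$,
$$C_1|t-s|\le\|f(\cdot|x,t)-f(\cdot|x,s)\|\le C_2|t-s|.$$

**A2.** The function $f$ is known.

**A3.** For each $\lambda\in(0,1/d)$ there is $c>0$ such that $Q^n(C_{n,d,\lambda})\to1$, where
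$$C_{n,d,\lambda}=\bigl\{\mathbf x:\ \#\{i:|x_i-x|<n^{-\lambda}\}\ge cn^{1-\lambda d}\text{ for all }x\in\mathcal X\bigr\}.$$

DEFINITION. Estimates $\hat\theta_n$ are *uniformly consistent with rate $a_n$* in $L_1$-distance if to each $\eta>0$ there corresponds $\Gamma(\eta)<\infty$ with
$$\sup_{\theta\in\Theta}\mathrm{Prob}_\theta\bigl[\|\hat\theta_n-\theta\|>\Gamma(\eta)a_n\bigr]<\eta\qquad\text{for all }n\ge1 .$$

*Scheffé's identity.* If $g,g'$ are densities, the positive and negative parts of $g-g'$ have equal integrals. Hence
$$\sup_A\Bigl|\int_A(g-g')\,d\mu\Bigr|=\int_{\{g>g'\}}(g-g')\,d\mu=\tfrac12\|g-g'\|. \tag{1}$$

*Hoeffding's inequality (1963).* If $T$ is the average of $m$ independent random variables with values in $[0,1]$, then $P[|T-ET|\ge s]\le2e^{-2ms^2}$ for all $s\ge0$.

*Polynomials.* Let $\mathcal P$ be the space of polynomials in $d$ variables of degree at most $p$, and let $\mathcal Z\subset\mathcal P$ consist of those with integer coefficients. The equivalence of norms on $\mathcal P$ has two consequences.

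**P1.** The number of $u\in\mathcal Z$ with $\|u\|_\infty\le r$ is bounded by a polynomial in $r$.

**P2.** There is $\delta>0$ such that, for each $u\in\mathcal P$, one has $|u|\ge\|u\|_\infty/2$ on some open ball of radius $\delta$ contained in $\mathcal X$.

Indeed, for some $M=M(p,d)\ge1$, both the coefficients of $u$ and $\max_{\mathcal X}|\nabla u|$ are bounded by $M\|u\|_\infty$. The first bound gives P1. For P2, put $\delta=1/(4M\sqrt d)$ and take a subcube of $\mathcal X$ of side $2\delta$ containing a maximum point of $|u|$. Its diameter is $1/(2M)$, so $|u|\ge\|u\|_\infty/2$ on it, and in particular on its inscribed ball.

## 3. Construction of the estimate, rate of convergence

THEOREM. *Let $d\ge1$, let $\Theta\subset\Theta_{q,d}$ be as above, and assume* A1–A3. *Put $\lambda=1/(2q+d)$ and $a_n=n^{-q/(2q+d)}$. There are estimates $\hat\theta_n$ and constants $C,\kappa>0$ such that*
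$$P_\theta^n\bigl[\|\hat\theta_n-\theta\|>(C+t)a_n\bigr]\le\exp(-\kappa t\,na_n^2) \tag{2}$$
*for all $n\ge1$, $t>0$, $\theta\in\Theta$ and $\mathbf x\in C_{n,d,\lambda}$. Moreover,*
$$\sup_{\theta\in\Theta}\mathrm{Prob}_\theta\bigl[\|\hat\theta_n-\theta\|>(C+1)a_n\bigr]\to0, \tag{3}$$
*and $\hat\theta_n$ is uniformly consistent with rate $a_n$ in $L_1$-distance.*

PROOF. Write $a=a_n$ and $b=n^{-\lambda}$, so that $a=b^q$ and $nb^d=a^{-2}$. If $b>\delta$, take any fixed member of $\Theta$ as the estimate; then (2) holds as soon as $C\ge2B\delta^{-q}$. Otherwise divide $\mathcal X$ into $N=h^{-d}$ cubes of side $h=1/\lfloor\delta/b\rfloor$, so that $b\le\delta h\le2b$.

The estimate is constructed separately on each cube $S=w+h\mathcal X$, common faces being assigned arbitrarily. For $u\in\mathcal P$, let $u_S(x)=u((x-w)/h)$.

*Labels.* On $S$, a function $\theta\in\Theta$ differs from its Taylor polynomial of degree $p$ at $w$ by at most $L(dh)^q\le L(2d/\delta)^qa$. Write that polynomial as $av_S$ and round the coefficients of $v$ to integers. Call the result $u\in\mathcal Z$ the *label* of $\theta$. Since monomials are bounded by 1 on $\mathcal X$,
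$$|\theta-au_S|\le Ka\quad\text{on }S,\qquad K=L(2d/\delta)^q+\dim\mathcal P. \tag{4}$$
Labels have norm at most $K+B/a$, so only finitely many occur. For each label $u$, fix a function $\theta_u\in\Theta$ having that label.

*Tests.* One test is made for each unordered pair of distinct labels $u,v$. Put $D=\|u-v\|_\infty$. By P2, applied to $u-v$, and by (4), we can fix an open ball in $S$ of radius $\delta h\ge b$ on which
$$|\theta_u-\theta_v|\ge a(D/2-2K). \tag{5}$$
Let $J$ be the set of indices $i$ with $x_i$ in this ball. Let $T$ be the proportion of $i\in J$ for which
$$f(Y_i|x_i,\theta_u(x_i))>f(Y_i|x_i,\theta_v(x_i)),$$
with $T=0$ if $J$ is empty. Say that $u$ *beats* $v$ if $T$ is closer to $E_{\theta_u}T$ than to $E_{\theta_v}T$, and that $v$ beats $u$ otherwise. By A2 this can be decided from the data.

*The estimate.* For each label $u$, let
$$R(u)=\max\{\|u-v\|_\infty:\ v\text{ beats }u\},\qquad\max\emptyset=0.$$
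Let $\hat u$ minimize $R$, with ties resolved by a fixed ordering, and set $\hat\theta_n=\theta_{\hat u}$ on $S$.

*The error on one cube.* From now on $\mathbf x\in C_{n,d,\lambda}$, and $u$ is the label of the true $\theta$. Put $R_S=R(u)$. If $\hat u\ne u$, one of the two beats the other, so $\|\hat u-u\|_\infty\le\max\{R(\hat u),R(u)\}=R_S$. By (4),
$$|\hat\theta_n-\theta|\le a(2K+R_S)\quad\text{on }S. \tag{6}$$

To bound $R_S$, consider the test between $u$ and another label $v$. Apply (1) and A1 at each $x_i$, $i\in J$, first with (5) and then with $|\theta-\theta_u|\le2Ka$. Whichever way the pair was ordered in defining $T$, this gives
$$|E_{\theta_u}T-E_{\theta_v}T|\ge C_1a(D/4-K),\qquad |E_\theta T-E_{\theta_u}T|\le C_2Ka .$$
If $v$ beats $u$, then $|T-E_{\theta_u}T|\ge\frac12|E_{\theta_u}T-E_{\theta_v}T|$, and therefore
$$|T-E_\theta T|\ge a(C_1D/8-K')_+,\qquad K'=(C_1+C_2)K,$$
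where $s_+=\max\{s,0\}$. Since $\#J\ge cnb^d=c/a^2$, Hoeffding's inequality yields
$$P_\theta^n[v\text{ beats }u]\le\psi(D),\qquad\psi(D)=2\exp\{-2c(C_1D/8-K')_+^2\}.$$
Now $e^{R_S}\le1+\sum_{v\ne u}e^{\|u-v\|_\infty}I(v\text{ beats }u)$, and the differences $u-v$ are distinct elements of $\mathcal Z$. Hence
$$E_\theta e^{R_S}\le1+\sum_{z\in\mathcal Z}e^{\|z\|_\infty}\psi(\|z\|_\infty)=:e^{C_0}. \tag{7}$$
The series converges by P1, and it does not depend on $n$, $S$, $\theta$ or $\mathbf x$.

*The error on $\mathcal X$.* By (6), $\|\hat\theta_n-\theta\|\le a(2K+N^{-1}\sum_SR_S)$. Each $R_S$ involves only responses whose design points are interior to $S$, so the $R_S$ are independent under $P_\theta^n$. Markov's inequality and (7) give
$$P_\theta^n\Bigl[\sum_SR_S>N(C_0+t)\Bigr]\le e^{-N(C_0+t)}\prod_SE_\theta e^{R_S}\le e^{-Nt}.$$
Since $N\ge(\delta/2)^db^{-d}=(\delta/2)^dna^2$, this proves (2) with $\kappa=(\delta/2)^d$ and $C=\max\{2K+C_0,\,2B\delta^{-q}\}$.

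Finally, $\lambda<1/d$ and $na_n^2\to\infty$, so A3 and (2) with $t=1$ imply (3). Given $\eta$, the supremum in (3) is below $\eta$ for all $n$ from some $n_0$ on. The error never exceeds $2B$, so $\Gamma(\eta)=\max\{C+1,\,2B/a_{n_0}\}$ serves for all $n\ge1$. $\square$

REMARK 1. The case $d=1,2$ contains the theorem of Yatracos (1989). There the rate is also written as $a_n=(\log N_{q,d}(a_n)/n)^{1/2}$, where $N_{q,d}(\varepsilon)$ is the least size of a sup-norm $\varepsilon$-net of $\Theta_{q,d}$. Kolmogorov and Tikhomirov (1959) showed that $\log N_{q,d}(\varepsilon)$ is of exact order $\varepsilon^{-d/q}$, so this describes the same rate up to constants. That fact plays no part in the proof above.

REMARK 2. For $q\ge1$, the 1989 comparison of integrals with design averages requires cubes of side $a_n$, and so uses A3 with exponent $q/(2q+d)$. This exponent is below $1/d$ for all $q$ only when $d\le2$. Here A3 is used only with exponent $1/(2q+d)$, which is always admissible, and no distinction between $q<1$ and $q\ge1$ arises. On the other hand, the present argument depends on polynomial approximation. It does not cover the general sup-norm compact classes that the 1989 paper discusses outside its theorem.

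REMARK 3. An estimate with values in $\Theta$ is obtained at the same rate. Replace each of the finitely many possible values $g$ of $\hat\theta_n$ by a member of $\Theta$ whose $L_1$-distance from $g$ is within $a_n$ of the infimum. The new error is at most $2\|\hat\theta_n-\theta\|+a_n$.

REMARK 4. Under the assumptions of the theorem, (6) and (7) also give the pointwise bound
$$E_\theta\exp\{|\hat\theta_n(x)-\theta(x)|/a_n\}\le e^{C},\qquad x\in\mathcal X,\ \theta\in\Theta,\ \mathbf x\in C_{n,d,\lambda}.$$
Since $s^r\le r^re^s$ for $s\ge0$ and $r\ge1$, integration over $x$ shows that $\hat\theta_n$ has rate $a_n$ in every $L_r$-distance, $1\le r<\infty$.
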